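# A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD UNDER UNIFORM CONTINUITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and Khattri for Newton's method in Banach spaces. Under their continuity conditions, convergence and both error bounds follow as soon as the limit of the majorizing sequence is smaller than the radius of the domain. One mean value inequality gives both the step estimate and uniqueness. Uniqueness is proved on their ball except in one borderline case, in which the center modulus equals 1 on an interval. An example shows that the published uniqueness statement can fail in that case. We also prove their two criteria for the convergence of the majorizing sequence, the second after a necessary change of sign.

*Mathematics Subject Classification:* 65J15, 49M15.

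*Keywords:* Newton's method, Banach space, semilocal convergence, majorizing sequence, modulus of continuity.

## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be Banach spaces, and write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls of $\mathbf X$. Given a Fréchet differentiable operator $F\colon U(x_0,R)\to\mathbf Y$, we seek a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by Newton's method (**NM**),

$$x_{n+1}=x_n+h_n,\qquad h_n=-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Let $\eta\ge0$, and let $w,w_0\colon[0,\infty)\to[0,\infty)$ be non-decreasing with $w(t)\to0$ as $t\to0$. The conditions on $F$ are, for all $x,y\in U(x_0,R)$,

$$F'(x_0)^{-1}\in L(\mathbf Y,\mathbf X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{1.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|), \tag{1.4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le w_0(\|x-x_0\|). \tag{1.5}$$

Convergence under (1.4) was studied in [1], and the center condition (1.5) was added in [2]. A related analysis by recurrence relations is in [6]. Argyros and Khattri [3, Theorem 3.1] obtained convergence, error bounds and a uniqueness ball from a scalar sequence built out of $w$ and $w_0$. Theirs is the only proof of that theorem known to us. The short proofs in [4, 7, 9] concern Kantorovich's theorem, in which $F'$ is Lipschitz continuous.

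Here we give a shorter proof, within the classical majorant method of Kantorovich [8] and Ortega [9]. The comparison with a monotone difference equation is due to Rheinboldt [10]; see also [5]. The normalization $F'(x_0)=I$ is used as in [7], and the numbers $f_n$ below come from [3]. Obtaining uniqueness from the map $x\mapsto x-F(x)$ is familiar from the inverse function theorem. Our contribution is the reduction of the argument, detailed in Remark 3.3, and two corrections to [3]:

- The uniqueness assertion is false as printed. We prove it outside the borderline case (E) of Theorem 3.1, and Example 4.1 shows that this exception cannot be dropped. It never occurs for strictly increasing $w_0$.
- Inequality (2.9) in Lemma 2.1 of [3] must be reversed (Example 4.2). Our Theorem 3.1 does not depend on that lemma, so it applies with either sign whenever the limit $t^\star$ of [3] exists and is less than $R$.

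We read the limits in [3, (1.4), (1.7)] as limits at $0$, as in the lemmas of that paper. We also count the center condition, which is used in the proof there, among its hypotheses.

Section 2 treats the scalar sequence, Section 3 proves the theorem, and Section 4 contains the Lipschitz case and the two examples.

## 2. Majorizing sequences for (NM)

For $t,d\ge0$ put

$$W(d)=\int_0^1w(\theta d)\,d\theta,\qquad q(t,d)=\min\{c\ge0:\ W(d)+c\,w_0(t)\le c\}, \tag{2.1}$$

where $\min\emptyset=\infty$. The set in (2.1) shrinks as $t$ or $d$ grows, so $q$ is non-decreasing in both arguments. If $w_0(t)<1$, then $q(t,d)=W(d)/(1-w_0(t))$. If $w_0(t)\ge1$, then $q(t,d)$ is $0$ when $W(d)=0$ and $\infty$ otherwise.

Define

$$t_0=0,\quad d_0=\eta,\qquad t_{n+1}=t_n+d_n,\quad d_{n+1}=q(t_{n+1},d_n)\,d_n, \tag{2.2}$$

and let $t^\star=\lim t_n=\sum_{n\ge 0} d_n\in[0,\infty]$. If an infinite value of $q$ occurs, we stop and set $t^\star=\infty$.

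The following criteria for $t^\star<\infty$ are those of [3], with the sign in **H2** corrected.

**Lemma 2.1.** *Let $\alpha\in[0,1)$ satisfy $q(\eta,\eta)\le\alpha$, and put*

$$s_n=(1+\alpha+\dots+\alpha^n)\eta,\qquad f_n=W(\alpha^n\eta)+\alpha w_0(s_n)-\alpha .$$

*Suppose that one of the following holds:*

**H1.** *$w_0(\eta/(1-\alpha))\le1$, and $f_{n+1}\ge f_n$ for all $n\ge1$;*

**H2.** *$f_1\le0$, and $f_{n+1}\le f_n$ for all $n\ge1$.*

*Then, for all $n\ge0$,*

$$0\le t_{n+1}-t_n\le\alpha^n\eta,\qquad 0\le t^\star-t_n\le\frac{\alpha^n\eta}{1-\alpha}. \tag{2.3}$$

*Proof.* Let $n\ge1$. Under **H1**, $f_n\le f_m\le w(\alpha^m\eta)$ for all $m\ge n$, and the last term tends to $0$. Under **H2**, $f_n\le f_1\le 0$. In both cases $f_n\le0$, so (2.1) gives $q(s_n,\alpha^n\eta)\le\alpha$. For $n=0$ this inequality is assumed.

If $d_k\le\alpha^k\eta$ for $k\le n$, then $t_{n+1}\le s_n$, and so $d_{n+1}\le q(s_n,\alpha^n\eta)\,d_n\le\alpha^{n+1}\eta$. Induction and summation give (2.3). □

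**Remark 2.2.** The sequence in [3] is defined by (2.2) with the quotient $W(d)/(1-w_0(t))$ in place of $q(t,d)$. This quotient equals $q(t,d)$ whenever it is defined and non-negative. In particular, condition (2.5) of [3] gives $q(\eta,\eta)\le\alpha$.

If the recursion of [3] defines an infinite sequence, its increments are non-negative, since they are arguments of $w$. As $W(0)=0$, all its quotients are then non-negative. Hence that sequence, whenever it exists, coincides with (2.2) and has the same limit $t^\star$. Definition (2.1) also covers the case $0/0$.

## 3. Semilocal convergence analysis of (NM)

When $t^\star<\infty$, define the non-decreasing function

$$m(r)=\int_0^1w_0\big((1-\theta)t^\star+\theta r\big)\,d\theta .$$

**Theorem 3.1.** *Suppose that (1.3)–(1.5) hold and that $t^\star<R$. Then the iterates (1.2) exist, lie in $\overline U(x_0,t^\star)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). For all $n\ge0$,*

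$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^\star\|\le t^\star-t_n. \tag{3.1}$$

*If $R_0\in[t^\star,R)$ and $m(R_0)\le1$, then (1.1) has no solution other than $x^\star$ in $U(x_0,R_0)$, except possibly when*

$$m(R_0)=1\quad\text{and}\quad w_0\equiv1\ \text{on }(\rho,R_0)\text{ for some }\rho\in[0,R_0). \tag{E}$$

*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros nor the iterates, so assume $F'(x_0)=I$. By (1.4), $F'$ is continuous. For $x,x+h\in U(x_0,R)$ and any bounded linear operator $A$ on $\mathbf X$, the fundamental theorem of calculus gives

$$\|F(x+h)-F(x)-Ah\|\le\|h\|\int_0^1\|F'(x+\theta h)-A\|\,d\theta. \tag{3.2}$$

*Convergence.* We claim that $h_n$ exists and $\|h_n\|\le d_n$. For $n=0$ this is (1.3). If it holds up to $n$, then $\|x_k-x_0\|\le t_k<R$ for $k\le n+1$. Condition (1.5), and (3.2) with $x=x_n$, $h=h_n$, $A=F'(x_n)$, give

$$\|I-F'(x_{n+1})\|\le w_0(t_{n+1}),\qquad \|F(x_{n+1})\|\le W(d_n)\,d_n .$$

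If $w_0(t_{n+1})<1$, the Neumann series inverts $F'(x_{n+1})$ and yields

$$\|h_{n+1}\|\le\frac{W(d_n)\,d_n}{1-w_0(t_{n+1})}=d_{n+1}.$$

Otherwise $W(d_n)=0$, because $q(t_{n+1},d_n)$ is finite. Then $F(x_{n+1})=0$ and $w(d_n/2)=0$. Comparison with the midpoint in (1.4) shows that $F'(x_{n+1})=F'(x_n)$, so $h_{n+1}$ exists and is $0$. This proves the claim.

Since $\sum_{k\ge n}\|h_k\|\le t^\star-t_n$, the limit $x^\star=x_0+\sum_k h_k$ exists and (3.1) holds. Passing to the limit in $F(x_n)+F'(x_n)h_n=0$ gives $F(x^\star)=0$.

*Uniqueness.* Let $y\ne x^\star$ be a solution with $\rho=\|y-x_0\|<R_0$. Apply (3.2) with $x=x^\star$, $h=y-x^\star$, $A=I$, and divide by $\|h\|$. By (1.5),

$$1\le m(\rho)\le m(R_0)\le1 .$$

Thus $m=1$ on $[\rho,R_0]$, and so $\int_{t^\star}^rw_0(s)\,ds=r-t^\star$ for every $r$ in that interval. By subtraction, $w_0$ has mean $1$ on every subinterval of $[\rho,R_0]$. Being monotone, it equals $1$ on $(\rho,R_0)$. Hence (E) holds. □

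**Remark 3.2.**

a. By Remark 2.2, the hypotheses of [3, Theorem 3.1] imply ours, with the same $t_n$ and $t^\star$. The bounds (3.1) are (3.3) and (3.4) of [3], and $m(R_0)\le1$ is (3.5) of [3]. So every assertion of that theorem is proved, apart from uniqueness in case (E). Under the hypotheses of Lemma 2.1 we also have $\|x_n-x^\star\|\le\alpha^n\eta/(1-\alpha)$.

b. The exception is narrow. In the setting of [3] the denominators $1-w_0(t_n)$, $n\ge1$, do not vanish. Then (E) says exactly that $R_0>t^\star$ and $w_0\equiv1$ on $(t^\star,R_0)$, and it forces $w_0<1$ on $[0,t^\star)$.

Even in this case, uniqueness holds if $\|x^\star-x_0\|<t^\star$. Indeed, the integrand in the last use of (3.2) is then at most $1$, and less than $1$ near $\theta=0$, which gives $\|h\|<\|h\|$. A second solution therefore requires both (E) and $\|x_{n+1}-x_n\|=t_{n+1}-t_n$ for every $n$.

**Remark 3.3.** The proof differs from that of [3] as follows.

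- The induction carries one inequality. The nested balls $\overline U(x_k,t^\star-t_k)$ and the separate estimate of $\|x_2-x_1\|$ are gone. Summing one series gives both the limit and the error bound.
- Uniqueness comes from the inequality already used for convergence. No averaged derivative is constructed or inverted.
- The theorem is independent of Lemma 2.1, so $\alpha$ and the recurrent functions play no part in the Banach space argument.
- In the lemma, both criteria reduce to $q(s_n,\alpha^n\eta)\le\alpha$. The limit function $f_\infty$ of [3] is not needed; its evaluation there tacitly uses left continuity of $w_0$.

The two-variable version [3, Theorem 3.3] follows in the same way. Let $w_0$ be defined on $[0,R)$. Let $v\colon[0,R)^2\to[0,\infty)$ be non-decreasing in both arguments, with $v(r,t)\to0$ as $t\to0$ for each $r$. Replace (1.4) by

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le v(r,\|x-y\|) \tag{3.3}$$

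for $0<r<R$ and $x,y\in U(x_0,r)$ with $\|x-y\|<R$. In (2.1) replace $W(d)$ by $W(t,d)=\int_0^1v(t,\theta d)\,d\theta$, and put $q=\infty$ outside $[0,R)^2$.

**Theorem 3.4.** *With these definitions, (1.3), (1.5), (3.3) and $t^\star<R$ imply the conclusions of Theorem 3.1, with the same exception (E). Lemma 2.1 holds with $W(s_n,\alpha^n\eta)$ in place of $W(\alpha^n\eta)$, provided the arguments in its hypotheses lie in $[0,R)$.*

*Proof.* By (3.3), $F'$ is continuous. Applying (3.3) to $x_0+\lambda(x-x_0)$ and $x_0+\lambda(y-x_0)$ and letting $\lambda\uparrow1$ extends it to $\overline U(x_0,r)$. In step $n$ of the induction above, (1.4) is used only on the segment $[x_n,x_{n+1}]\subset\overline U(x_0,t_{n+1})$, whose length is at most $d_n<R$. So that step holds with $v(t_{n+1},\cdot)$ in place of $w$, and the rest of the proof is unchanged. In the lemma, replace the bound $w(\alpha^m\eta)$ by $v(\eta/(1-\alpha),\alpha^m\eta)$. □

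## 4. Applications

### 4.1. The Lipschitz case

Let $w(t)=Lt$ and $w_0(t)=L_0t$, with $L>0$ and $0<L_0\eta<1$. Choose $\alpha=1-L_0\eta$. Then

$$w_0\Big(\frac{\eta}{1-\alpha}\Big)=1,\qquad 1-w_0(s_n)=\alpha^{n+1},\qquad f_n=\alpha^n\Big(\frac{L\eta}{2}-\alpha^2\Big).$$

So Lemma 2.1 applies through **H1**, and gives $t^\star\le1/L_0$, whenever $L\eta\le2(1-L_0\eta)^2$. Solving for $\eta$ recovers condition (4.7) of [3]:

$$\Big(L+4L_0+\sqrt{L^2+8LL_0}\Big)\eta\le4 .$$

Case (E) cannot occur, since $w_0$ is strictly increasing.

### 4.2. Necessity of the two corrections

Let $w_0$ be non-decreasing and Lipschitz continuous with constant $L$, with $w_0(0)=0$. On $\mathbf X=\mathbf Y=\mathbb R$ take $x_0=0$ and

$$F(x)=\eta-x+\int_0^{\max\{x,0\}}w_0(s)\,ds. \tag{4.1}$$

Then $F'(x)=-1+w_0(\max\{x,0\})$, so (1.3)–(1.5) hold with $w(t)=Lt$ for every $R$.

**Example 4.1.** Take $\eta=\alpha=\tfrac12$, $w(t)=t$, $w_0(t)=\min\{t,1\}$, $R=3$ and $R_0=2$. Then $t_n=1-2^{-n}$ and $t^\star=1$. Moreover, $f_n=0$ for all $n\ge 0$, $w_0(\eta/(1-\alpha))=1$ and $m(R_0)=1$. Thus all hypotheses of [3, Theorem 3.1] hold, including the one for uniqueness.

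However, the function (4.1) vanishes on $[1,\infty)$, so it has infinitely many zeros in $U(0,2)$. The strict inequality at the end of the proof in [3] fails here.

**Example 4.2.** Take $\eta=1$, $\alpha=\tfrac23$, $w(t)=\tfrac47t$ and

$$w_0(t)=\tfrac47\Big(\min\{t,\tfrac54\}+\max\{t-\tfrac53,0\}\Big).$$

Then

$$\frac{W(\eta)}{1-w_0(\eta)}=\alpha,\qquad f_0=f_1=0,\qquad f_{n+1}-f_n=\tfrac{10}{63}\alpha^n>0\quad(n\ge1).$$

So **H2** as printed in [3], with $f_{n+1}\ge f_n$, is satisfied. But the minimum of (4.1) is $F(13/6)=1/168>0$, so $F$ has no zero. As $R$ is arbitrary, Theorem 3.1 forces $t^\star=\infty$. Hence Lemma 2.1 of [3] is false with the printed sign.

## References

[1] J. Appell, E. De Pascale, J. V. Lysenko and P. P. Zabrejko, *New results on Newton–Kantorovich approximations with applications to nonlinear integral equations*, Numer. Funct. Anal. Optim. 18 (1997), 1–17.

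[2] I. K. Argyros, *On the convergence of the Newton–Kantorovich method: The generalized Hölder case*, Nonlinear Studies 14 (2007), 355–364.

[3] I. K. Argyros and S. K. Khattri, *On the convergence of Newton's method under uniform continuity conditions*, Nonlinear Funct. Anal. Appl. 17 (2012), 519–537.

[4] I. K. Argyros and H. Ren, *A simplified proof of the Kantorovich theorem for solving equations using telescopic series*, J. Numer. Anal. Approx. Theory 44 (2015), 146–153.

[5] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543.

[6] J. A. Ezquerro and M. A. Hernández, *Generalized differentiability conditions for Newton's method*, IMA J. Numer. Anal. 22 (2002), 187–205.

[7] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[8] L. V. Kantorovich and G. P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

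[9] J. M. Ortega, *The Newton–Kantorovich theorem*, Amer. Math. Monthly 75 (1968), 658–660.

[10] W. C. Rheinboldt, *A unified convergence theory for a class of iterative processes*, SIAM J. Numer. Anal. 5 (1968), 42–63.
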